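# Can One Decide Whether a Kalman-Filter Restless Bandit is Indexable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider restless bandits whose arms are discrete-time Kalman filters with vector states. Dance and Silander proved that scalar arms are *indexable* and left higher dimensions open. We prove that their question has no algorithmic answer: indexability is *undecidable*, even for stable systems of one fixed dimension with rational coefficients and non-degenerate noise. Moreover, no mechanically checkable family of sufficient conditions covers all indexable arms. The proof builds a filter that multiplies integer matrices exactly under some observation schedules, yet forgets every prior under others.

## 1 Introduction

A sensor that is shared between several time series must repeatedly choose which of them to measure. For linear-Gaussian series, such scheduling problems go back to Meier, Peschon and Dressler [11]. They are *restless bandits* [16], in which each arm is a Kalman filter and its state is an error covariance.

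Whittle's approach is to charge a price for each measurement and to solve the problem for each arm separately. An arm is *indexable* if raising the price can only move the optimal action from measuring to not measuring. The price at which this switch occurs is the *Whittle index*, and Whittle's policy measures the arms of highest index. For finite-state arms, this policy is asymptotically optimal under an additional stability condition [15], and indexability can be tested with polynomially many arithmetic operations [6].

For Kalman filters, the known proofs of indexability concern scalar states. Le Ny, Feron and Dahleh [9] treated continuous time. Dance and Silander [4] treated discrete time using mechanical words, assuming that threshold policies are optimal. They removed that assumption in [5] with the help of Niño-Mora's verification theorem [12], and the average-cost case is studied in [13]. Tracking models usually have vector states, however, and [4] closes by asking about indexability in that setting. One would hope for a criterion that can be checked from the matrices of the model.

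Theorem 1 shows that there is no such criterion. To our knowledge, it is the first undecidability result for Whittle indexability. The closest precedents are the undecidability of planning in finite POMDPs [10] and of boundedness for switched linear systems [3], from which we borrow the idea of encoding words as matrix products. In those models the action selects a linear map, whereas here it only switches one fixed sensor on or off. For Kalman filters, sensor selection is known to be NP-hard [17], and the optimal average cost can be approximated by periodic schedules [18].

Making the optimal action hard to compute is not enough for our purpose. Indeed, every arm is indexable when the discount factor is at most 1/2, however complicated its optimal schedules may be. We need arms that simulate a computation and that, if the computation never succeeds, behave monotonically at *every* covariance matrix and *every* price.

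We define the problem in Section 2 and explain the result in Section 3. Section 4 contains the proof and Section 5 lists what remains open.

## 2 Problem and Index

An *arm* of dimension $d$ is given by rational matrices $A,C,\Theta,R,W$. The $d\times d$ matrix $A$ has spectral radius less than one, and $\Theta,R,W$ are positive definite. For $t\ge0$,
$$Z_t=AZ_{t-1}+w_t,\qquad Y_t=CZ_t+v_t,$$
where $Z_{-1}\sim\mathcal N(0,P)$, $w_t\sim\mathcal N(0,\Theta)$ and $v_t\sim\mathcal N(0,R)$ are independent. A *state* is any positive semidefinite matrix $P$.

A *schedule* is an infinite binary word $u=u_0u_1\cdots$. We observe $Y_t$ if $u_t=1$ and nothing otherwise. Let $P_t$ be the covariance of $Z_t$ given the observations up to time $t$. It is a deterministic function of $P$ and $u_0,\dots,u_t$, and we call such states *reachable* from $P$.

**Single-Arm Problem and Whittle Index.** For discount factor $\beta\in(0,1)$ and price $\nu\in\mathbb R$, put
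$$V^u(P|\nu):=\sum_{t=0}^\infty\beta^t\{\nu u_t+\operatorname{tr}(WP_t)\},\qquad Q(P,\alpha|\nu):=\min_{u:\,u_0=\alpha}V^u(P|\nu).$$
The minimum is attained by compactness. Let
$$\Delta(P,\nu):=Q(P,1|\nu)-Q(P,0|\nu).$$
If $\Delta(P,\cdot)$ has a unique zero, that zero is the Whittle index of $P$.

Following [4], the arm is *indexable at $P$* if an optimal action at $P$ can be chosen as a non-increasing function of the price. Equivalently, there are no prices $\nu_{\rm lo}<\nu_{\rm hi}$ with
$$\Delta(P,\nu_{\rm lo})>0>\Delta(P,\nu_{\rm hi}).\tag{1}$$
The arm is *indexable* if it is indexable at every state. It is *indexable from $P$* if it is indexable at $P$ and at every state reachable from $P$.

**Marginal Work.** Let $N(u):=\sum_t\beta^tu_t$. The function $Q(P,\alpha|\cdot)$ is a minimum of affine functions with slopes $N(u)$. So $\Delta(P,\cdot)$ is Lipschitz, and for almost every $\nu$,
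$$\partial_\nu\Delta(P,\nu)=N(u)-N(u'),\tag{2}$$
where $u,u'$ are any minimisers with $u_0=1$ and $u'_0=0$. This difference is the *marginal work* [12]. It is at least $1-\beta/(1-\beta)$, so all arms are indexable for $\beta\le1/2$ (compare [1]).

## 3 Main Result, Key Concepts and Intuition

**Theorem 1.**

1. *For every $\epsilon>0$ there are a rational $\beta\in(\frac12,\frac12+\epsilon)$ and a dimension $d$ for which it is undecidable whether a given arm of dimension $d$ is indexable.*
2. *For every rational $\beta\in(\frac12,1)$ there is a dimension $d$ for which it is undecidable whether a given arm of dimension $d$ is indexable from a given rational state.*

The bound $1/2$ is sharp in both claims. Each arm built for Claim 1 either satisfies (1) at some state, or has $\Delta(P,\cdot)$ strictly increasing with a unique zero at every state. So Claim 1 does not depend on how a definition of indexability treats ties.

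The proof rests on the following concepts.

**Mortality.** An *instance* is a list $F_1,\dots,F_7$ of $3\times3$ integer matrices. It is *mortal* if some finite product of these matrices is zero, and *immortal* otherwise. Mortality of $3\times3$ matrices was shown to be undecidable by Paterson [14], and it remains undecidable for seven matrices [8].

**Benefits.** Let $\varepsilon_t$ be the *innovation*, which is $Y_t$ minus its conditional mean given the observations made before time $t$. Put $\Sigma_t:=\operatorname{Var}(\varepsilon_t)$ and $G_t:=\operatorname{Cov}(Z_t,\varepsilon_t)$. The Kalman filter gives
$$P_t=AP_{t-1}A^T+\Theta-u_tG_t\Sigma_t^{-1}G_t^T.$$
Summing this recursion, we find that up to a term independent of $u$ and $\nu$,
$$V^u(P|\nu)=\sum_t\beta^tu_t(\nu-b_t),\tag{3}$$
where
$$b_t:=\operatorname{tr}(\Omega G_t\Sigma_t^{-1}G_t^T),\qquad\Omega:=\sum_{i\ge0}\beta^i(A^i)^TWA^i.$$
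We call $b_t$ the *benefit* of observing at time $t$. It depends only on $P$ and the earlier actions, and it is linear in $W$. It is rational if $P$ and $\beta$ are.

**Sums and Memory.** The *sum* of several arms has block-diagonal matrices, and a single action applies to all blocks. If the initial state is block-diagonal, the benefits add.

The *stationary state* $P_\infty$ solves $P=APA^T+\Theta$. Starting there, $(Z_t,Y_t)$ is a stationary process and $0\le b_t\le\operatorname{tr}(\Omega P_\infty)$. We use two notions of short memory.

- An arm has *order $r$* if $CA^r=0$ and the stationary process $Y$ is an autoregression of order at most $r$.
- An arm is *white of length $L$* if $CA^{L+2}=0$ and the stationary variables $Y_t$ are independent.

Both properties are preserved by sums.

**Delay Lines.** A *line* with cells $0,\dots,h$ is a system in which $x^0_t$ is noise and $x^i_t$ is $x^{i-1}_{t-1}$ plus noise, all these noises being independent. The sequence $(x^i_{s+i})_i$ is a *packet*. In the stationary regime, different packets are independent.

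**Clusters, Runs and Codes.** Given an integer $k\ge9$, define
$$\ell_a:=2(k+a)\quad(a=0,\dots,8),\qquad m:=2k+18.$$
The lags $\ell_a$ are even and less than $m-1$, and any two of them sum to at least $m$.

The *gap* of an observation is the time since the previous observation, or $\infty$ if there is none. Gaps of at least $m$ are *long*, and they cut a schedule into *clusters*. A *run* is a cluster of one or more consecutive times. The *code* of a finite or infinite word $a_1a_2\cdots$ over $\{1,\dots,8\}$ is a cluster whose successive internal gaps are $\ell_0,\ell_{a_1},\ell_{a_2},\dots$.

An observation is *legal* if its gap is long, or if the previous observation's gap and its own gap form one of the pairs
$$(\text{long},1),\qquad(1,1),\qquad(\text{long},\ell_0),\qquad(\ell_a,\ell_{a'})\ \text{ with }a'\ge1.$$
Legality is determined by the previous $2m$ actions. The observations before the first illegal one form runs and codes.

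**Intuition.** The Kalman recursion is nonlinear because it inverts $\Sigma_t$. We design a process for which $\Sigma_t=I$ along every code. The covariance between the innovation and a hidden target then evolves linearly, with each gap selecting a matrix. After all other contributions are cancelled, a code can beat the constant schedules exactly when the instance is mortal.

An arbitrary initial covariance can corrupt this calculation with arbitrarily large terms. Two features protect us. Firstly, a long block of equal actions removes the effect of the initial state on all later benefits. Secondly, if $\beta+\dots+\beta^L$ is just below one, marginal work can only be negative when the two competing schedules begin with $10^L$ and $01^L$. Both contain such a block. So the question about all states reduces to a comparison of two fixed scheduling problems, whose outcome depends on mortality.

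## 4 Proof of Main Result

Throughout, $\beta$ is rational.

### 4.1 Three Building Blocks

These propositions are proved in the supplementary material. The first says that any dependence on finitely many past actions can be realised exactly.

**Proposition 1.** *Suppose $f:\{0,1\}^r\to\mathbb Q$. Then one can compute a rational $\bar b$ and an arm of order $r+1$, whose dimension depends only on $r$, such that from the stationary state*
$$b_t=\bar b+f(u_{t-1},\dots,u_{t-r}),\qquad\text{where }u_s:=0\text{ for }s<0.$$

The second uses the initial covariance to steer the first few actions.

**Proposition 2.** *Suppose $h_0$ and $h_t(0)\ge h_t(1)$, for $1\le t\le L$, are rational. Then one can compute a rational $\bar b$, a white arm of length $L$ whose dimension depends only on $L$, and a rational state from which*
$$b_0=\bar b+h_0,\qquad b_t=\bar b+h_t(u_0)\ \ (1\le t\le L),\qquad b_t=\bar b\ \ (t>L).$$
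*By changing only the state, $h_0$ can be replaced by any larger real number.*

We call $\bar b$ the *baseline* of the arm. The third proposition applies to all states, including those that correlate the two summands.

**Proposition 3.** *Consider the sum of an arm of order $r$ and a white arm of length $L\ge2r$. Suppose $u_1=\dots=u_L$. Then the benefits $b_t$ for $t>L$ depend neither on the initial state nor on $u_0$.*

### 4.2 Matrix Products Inside a Kalman Filter

**Proposition 4.** *Given $k\ge9$ and an instance, one can compute a rational baseline $\bar b$ and an arm of order $2m+1$, whose dimension depends only on $k$, with the following properties. Starting from the stationary state, let $e_t:=\bar b-b_t$ and $E(u):=\sum_t\beta^tu_te_t$. Then*

1. *At each observation, $|e_t|\le1$, and $e_t$ depends only on the gaps inside its cluster up to time $t$.*
2. *If those gaps all equal 1, or there are none, then $e_t=0$.*
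3. *If the observation at time $\tau$ is illegal, then $\sum_{t\ge\tau}\beta^tu_te_t>0$.*
4. *If the instance is immortal, then $E(u)\ge0$ for all $u$. If it is mortal, then $E(u)<0$ for some $u$ consisting of one finite code.*

*Proof.* **Step 1: Detecting mortality linearly.** Identify $\mathbb R^7$ with the pairs $(X,s)$, where $X$ is a symmetric $3\times3$ matrix and $s\in\mathbb R$. Let $\alpha:=(I,1)$. For $a=1,\dots,7$ put
$$M_a(X,s):=(F_aXF_a^T,s),\qquad\eta_a:=0,$$
and put $M_8:=0$ and $\eta_8^T(X,s):=\operatorname{tr}X-s$. The $j$th *output* of a word is
$$o_j:=\eta_{a_j}^TM_{a_{j-1}}\cdots M_{a_1}\alpha.$$
It is zero unless $a_j$ is the first 8 in the word. In that case it is the sum of the squared entries of $F_{a_{j-1}}\cdots F_{a_1}$, minus one. So a negative output is possible if and only if the instance is mortal.

**Step 2: One matrix for each lag.** Every rational positive semidefinite $n\times n$ matrix equals $D^TD$ for a computable rational $4n\times n$ matrix $D$. This follows by completing squares and applying Lagrange's four-square theorem.

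Let $c\in(0,1)$ be a small rational, depending only on $k$ and fixed in Steps 3 and 4. Put $\rho:=c^4$. For a rational $\gamma>0$ and $a=1,\dots,8$, let
$$\Lambda_a:=\gamma\beta^{-\ell_a}M_a,\qquad r_a:=-\tfrac12\gamma\beta^{-\ell_a}\eta_a,$$
and choose a rational $28\times7$ matrix $D_a$ with
$$D_a^TD_a=\gamma\beta^{-\ell_a}I-r_ar_a^T-(1+\gamma)\Lambda_a^T\Lambda_a.\tag{4}$$
The right-hand side is positive definite for small $\gamma$.

Write vectors of $\mathbb R^{36}$ as $(s,x,y)\in\mathbb R\times\mathbb R^7\times\mathbb R^{28}$, and define
$$\begin{aligned}B_0(s,x,y)&:=-2^{\ell_0}(1+\rho)\,(0,\gamma s\alpha,0),\\ B_a(s,x,y)&:=-2^{\ell_a}(r_a^Tx,\Lambda_ax,D_ax)\qquad(a\ge1).\end{aligned}$$
These matrices tend to zero with $\gamma$. So we can find $\gamma$ for which there are rational $36\times144$ matrices $J_a$ with
$$J_0J_0^T=\rho I-\frac{B_0B_0^T}{1+\rho},\qquad J_aJ_a^T=\rho I-B_aB_a^T\quad(a\ge1).$$
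Now form the $180\times180$ matrices
$$T_a:=\begin{pmatrix}B_a&J_a\\0&0\end{pmatrix},\qquad\Xi:=\begin{pmatrix}(1+\rho)I_{36}&0\\0&I_{144}\end{pmatrix}.$$
By construction $\|T_a\|\le2c^2$, and
$$\Xi-T_0\Xi^{-1}T_0^T=I,\qquad\Xi-T_aT_a^T=I\quad(a\ge1).\tag{5}$$

**Step 3: The law of the observations.** Let $\xi^0_t,\dots,\xi^8_t$ be independent standard white noises in $\mathbb R^{180}$. Let $\zeta_t$ be an independent Gaussian white noise with covariance $\Xi-\sum_a(c^2I+c^{-2}T_aT_a^T)$, which is positive definite for small $c$. Consider
$$S_t:=\zeta_t+\sum_{a=0}^8\left(c\,\xi^a_{t-1}+c^{-1}T_a\xi^a_{t-1-\ell_a}\right),\qquad\tilde Y_t:=(S_t,\xi^0_t,\dots,\xi^8_t).$$
As $\tilde Y$ includes the noises $\xi^a$, it is an autoregression of order at most $m-1$.

Its autocovariance $\Gamma(h):=\operatorname{Cov}(\tilde Y_t,\tilde Y_{t-h})$ vanishes for $h\ge m$ and satisfies $\|\Gamma(h)\|\le3c$ for $h\ge1$. Since $S_t$ involves the $\xi^a$ only at odd lags,
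$$\Gamma(0)=\operatorname{diag}(\Xi,I),\qquad\Gamma(\ell_a)=\operatorname{diag}(T_a,0).\tag{6}$$

**Step 4: An arm with that law.** The vector $Z_t$ has three parts.

- For each $h=1,\dots,m-1$, a line with cells $x^{h,0},\dots,x^{h,h}$ of the same dimension as $\tilde Y_t$, whose noises have covariance $cI$.
- A scalar white noise $z_t$ of variance $c$.
- A scalar *target* $q_t$, equal to $q_{t-1}/2+z_t/c$ plus independent standard noise.

Let $p$ be the first coordinate vector, and observe
$$Y_t:=\sum_{h=1}^{m-1}\left(x^{h,0}_t+c^{-1}\Gamma(h)x^{h,h}_t\right)+z_tp+v_t,$$
where $v_t$ has covariance
$$R:=\Gamma(0)-cpp^T-\sum_{h=1}^{m-1}\left(cI+(h+1)c^{-1}\Gamma(h)\Gamma(h)^T\right).$$
We have $\Gamma(0)\succeq I$, and the subtracted terms are $O(c)$ with a constant depending only on $k$. So $R$ is positive definite for small $c$. The process-noise covariance is also positive definite.

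Independence of packets shows that the stationary process $Y$ has autocovariance $\Gamma$. The matrix $A$ is block-diagonal. It has a block whose $m$th power is zero, and a block $1/2$ for the target, which $C$ ignores. So this arm has order $m$. Furthermore,
$$\operatorname{Cov}(Y_s,q_t)=2^{-(t-s)}p\qquad\text{for }s\le t.\tag{7}$$

Take $W$ diagonal, with weight $1-\beta/4$ on the target and weight 1 elsewhere. Then $\Omega$ is block-diagonal with entry 1 for the target. So the benefit of this arm is
$$b^\circ_t=b'_t+g^T\Sigma_t^{-1}g,\qquad g:=\operatorname{Cov}(\varepsilon_t,q_t),$$
where $b'_t$ is the contribution of the nilpotent block.

Observations in different clusters are independent. So each innovation is a function of its own cluster, and $b^\circ_t$ depends only on the gaps inside that cluster up to time $t$. Along a run, $b^\circ_t$ is constant once $m$ observations have been made, because $Y$ is an autoregression.

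**Step 5: The filter along a code.** Let $t_{-1}<t_0<t_1<\cdots$ be the times of the code of $a_1a_2\cdots$, and write $\varepsilon_j$ for the innovation at $t_j$. Non-adjacent times of the code are at least $m$ apart, so $Y_{t_j}$ is uncorrelated with every earlier innovation except $\varepsilon_{j-1}$. By (5), (6) and induction,
$$\varepsilon_{-1}=Y_{t_{-1}},\qquad\varepsilon_0=Y_{t_0}-\Gamma(\ell_0)\Gamma(0)^{-1}\varepsilon_{-1},\qquad\varepsilon_j=Y_{t_j}-\Gamma(\ell_{a_j})\varepsilon_{j-1}\quad(j\ge1),$$
and $\operatorname{Var}(\varepsilon_j)=I$ for all $j\ge0$.

The nilpotent part of $Z_t$ is independent of $Y_s$ for $s\le t-m$. Thus for $j\ge1$, the term $b'_{t_j}$ depends only on $a_j$, and we call it $b'(a_j)$.

Let $g_j:=\operatorname{Cov}(\varepsilon_j,q_{t_j})$. Then (7) gives
$$g_0=p-2^{-\ell_0}\Gamma(\ell_0)\Gamma(0)^{-1}p,\qquad g_j=p-2^{-\ell_{a_j}}\Gamma(\ell_{a_j})g_{j-1}.$$
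Only the first 36 coordinates of these vectors can be non-zero. They are
$$g_0=(1,x_0,0),\qquad g_j=(1+r_{a_j}^Tx_{j-1},\ x_j,\ D_{a_j}x_{j-1}),$$
where $x_0:=\gamma\alpha$ and
$$x_j:=\Lambda_{a_j}x_{j-1}=\gamma^{j+1}\beta^{-(t_j-t_0)}M_{a_j}\cdots M_{a_1}\alpha.$$
Expanding $|g_j|^2$ and using (4), we obtain
$$\beta^{t_j}(1-|g_j|^2)=\beta^{t_0}\gamma^{j+1}o_j+\gamma\beta^{t_j}|x_j|^2-\gamma\beta^{t_{j-1}}|x_{j-1}|^2.\tag{8}$$

**Step 6: Cancelling the remaining terms.** Define $f_t$ according to the gap that an observation at time $t$ would have.

- If the gap is long or 1, let $i$ be the number of consecutive observations immediately before $t$, capped at $m$. Let $f_t$ be the value of $b^\circ$ at the $(i+1)$th observation of a run.
- If the gap is $\ell_0$, let $f_t$ be $\gamma|x_0|^2$ plus the value of $b^\circ$ at the second observation of a code.
- If the gap is $\ell_a$ with $a\ge1$, let $f_t:=b'(a)+1$.
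- Otherwise let $f_t:=0$.

Compute a rational bound $K_0\ge|f_t-b^\circ_t|$ and choose a rational $K>K_0/(1-\beta)$. Both $f_t$ and legality are functions of the previous $2m$ actions. So by Proposition 1 we can add an arm of order $2m+1$ with benefit $\bar b-f_t-K\mathbf 1_{\text{illegal}}$. For the sum of the two arms,
$$e_t=f_t-b^\circ_t+K\mathbf 1_{\text{illegal}}.$$
Claims 2 and 3 follow at once, as does the second part of Claim 1.

By (8), the code of $a_1\cdots a_J$ contributes
$$\beta^{t_0}\sum_{j=1}^J\gamma^{j+1}o_j+\gamma\beta^{t_J}|x_J|^2\tag{9}$$
to $E$. If the instance is immortal, (9) is non-negative, and so is its limit for an infinite code. Splitting any schedule at its first illegal observation, if there is one, then gives $E(u)\ge0$.

If the instance is mortal, take a word whose matrix product is zero and append the letter 8. Then $o_J=-1$, the other outputs vanish and $x_J=0$. So (9) is negative, which proves Claim 4.

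Finally, dividing all weights and the baseline by $K+K_0$ gives $|e_t|\le1$. ∎

### 4.3 Indexability on All States

We now prove Claim 1 of Theorem 1. Take $k=9$, so that the arm of Proposition 4 has order 73, and take any $L\ge146$. Put
$$\sigma:=\beta+\dots+\beta^L,\qquad\kappa:=(1-\sigma)/\beta^{L+1}.$$
As $\beta$ increases from $1/2$ to the root of $\sigma=1$, the value of $\kappa$ falls from 2 to 0. That root is less than $0.52$ and tends to $1/2$ as $L\to\infty$. Fix a rational $\beta$ in this range with
$$1/4<\kappa<1/2.$$

Given an instance, consider the sum of the arm of Proposition 4 and the arm of Proposition 2 with
$$h_0=0,\qquad h_t(0)=H,\qquad h_t(1)=-H,\qquad H:=20\beta^{-L}.$$
Its dimension does not depend on the instance. We show that it is indexable if and only if the instance is immortal.

Let $\mu$ be the price minus the two baselines. For $i\in\{0,1\}$ and a schedule $v$, define
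$$E_i(v):=\beta^{-(L+1)}E(i^{L+1}v),$$
so that $E_0=E$. By Proposition 3, *whatever the initial state*, a schedule $u_0i^Lv$ has cost
$$\beta^{L+1}\{\mu N(v)+E_i(v)\}\tag{10}$$
plus a term that does not depend on $v$.

**Immortal Instances.** Fix any state $P$ and any $\mu\ne0$. Let $u,u'$ be minimisers with $u_0=1$ and $u'_0=0$.

First suppose that $u$ does not begin with $10^L$, or that $u'$ does not begin with $01^L$. Then
$$N(u)-N(u')\ge1-\sigma+\beta^L-\frac{\beta^{L+1}}{1-\beta}=\beta^{L+1}\left(\kappa+\frac1\beta-\frac1{1-\beta}\right)>0.08\,\beta^{L+1},$$
as $\kappa>1/4$ and $\beta<0.52$.

Otherwise $u=10^Lv$ and $u'=01^Lv'$, where $v$ and $v'$ minimise (10) for $i=0$ and $i=1$ respectively. By Proposition 4, both $E_i$ are non-negative and vanish at $0^\omega$ and $1^\omega$. Thus $v=v'=0^\omega$ if $\mu>0$, and $v=v'=1^\omega$ if $\mu<0$. In either case $N(u)-N(u')=\kappa\beta^{L+1}$.

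By (2), the slope of $\Delta(P,\cdot)$ is bounded below by a positive constant. So the arm is indexable and every state has a unique Whittle index.

**Mortal Instances.** We examine prices $\mu=-y\le0$. Let $\bar N(v):=\sum_t\beta^t(1-v_t)$ and
$$U_i(y):=\min_v\{y\bar N(v)+E_i(v)\}.$$
These functions are Lipschitz and non-decreasing. They are at most zero, as we may take $v=1^\omega$.

Mortality gives $U_0(0)<0$. If the first zero of $v$ is at time $j$, then $\bar N(v)\ge\beta^j$ and $E(v)\ge-3\beta^j$, so $U_0(3)=0$. Let $y^*\in(0,3]$ be the least zero of $U_0$. Choose $y_1\in(0,y^*)$ so that $y+U_0(y)\ge0$ on $[y_1,y^*]$.

For $y$ in that interval, we claim that
$$y\bar N(v)+E(v)\ge0\qquad\text{whenever $v$ begins with }11.\tag{11}$$
There are three cases.

- If $v=1^\omega$, the left-hand side is zero.
- If $v=1^j0^{m-1}v''$ with $j\ge2$, the clusters of $v''$ are separate from the initial run. So the left-hand side is at least $\beta^jy+\beta^{j+m-1}U_0(y)\ge\beta^j(y+U_0(y))\ge0$.
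- Otherwise, the first observation after the initial block of ones has a gap between 2 and $m-1$, and it follows a gap of 1. It is therefore illegal, and $E(v)>0$ by Claims 2 and 3 of Proposition 4.

Applying (11) to $1^{L+1}v$ shows that $U_1=0$ on $[y_1,y^*]$. On the other hand, $U_0(y)<0$ for $y\in[y_1,y^*)$. So no minimiser for $U_0(y)$ begins with $11$, and every such minimiser has $\bar N\ge\beta$. Hence $U_0$ has slope at least $\beta>\kappa$ on that interval. It follows that
$$\psi(y):=-\kappa y+U_0(y)-U_1(y)\qquad\text{satisfies}\qquad\psi(y^*)>\psi(y_1).$$

Now start the first summand in its stationary state. Start the second in the state of Proposition 2 that replaces $h_0$ by a real number $h\ge0$. Call the resulting state $P$.

For $|\mu|\le3$ we have $|\mu N(u)+E(u)|<9$, whereas $H\beta^L=20$. So the minimisers with $u_0=1$ and $u_0=0$ must begin with $10^L$ and $01^L$ respectively. Then (3) and (10) show that at the price $\mu=-y$,
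$$\Delta=H\sigma-h+\beta^{L+1}\psi(y).$$
Choose $h:=H\sigma+\beta^{L+1}(\psi(y^*)+\psi(y_1))/2$, which is positive as $|\psi|<5$ on $[y_1,y^*]$. Then $\Delta>0$ at the lower price $\mu=-y^*$, and $\Delta<0$ at the higher price $\mu=-y_1$. This is (1), so the arm is not indexable. ∎

### 4.4 Indexability on Reachable States

We now prove Claim 2 of Theorem 1. Fix a rational $\beta\in(1/2,1)$. Choose $n\ge2$ with $\beta^n<(1-\beta)^2$, and apply Proposition 4 with $k:=\max\{9,n\}$. We add two arms. The first makes every state after time zero indexable, and the second makes the initial state sensitive to mortality.

**Repulsion.** Define
$$\Phi(u):=\sum_{t\ge0}\beta^t\sum_{i=1}^n\binom{u_{t-i+1}+\dots+u_t}{2}=\sum_{t\ge0}\beta^tu_t\sum_{i=1}^{n-1}\omega_iu_{t-i},$$
where $\omega_i:=\sum_{j\ge0}\beta^j\max\{n-i-j,0\}$. This vanishes when all gaps are at least $n$. By Proposition 1, we can add an arm that contributes $K\Phi(u)$ to the cost, apart from its baseline, where $K:=5\beta^{-n}/(1-\beta)$.

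Put $E^+:=E+K\Phi$. Then $|E^+|\le B:=(1+Kn^3)/(1-\beta)$. By Proposition 4, $\min E^+=0$ for immortal instances and $\min E^+<0$ for mortal instances.

**The First Actions.** There is a finite set $\mathcal I$ of positive integers such that
$$m\in\mathcal I\qquad\text{and}\qquad1<\sigma<1+\beta^m,\qquad\text{where now }\sigma:=\sum_{t\in\mathcal I}\beta^t.$$
To see this, go through the positive integers $t\ne m$ in order, accepting $\beta^t$ whenever the running sum stays below 1. Suppose that sum never exceeded $1-\beta^m$. Then every $t>m$ would be accepted. Some $t<m$ would be rejected, since $\sum_{t\ge1}\beta^t>1$. For the last rejected $t$, the inequality $\sum_{s>t}\beta^s>\beta^t$ would make the limiting sum exceed $1-\beta^m$, a contradiction. So we may stop when the sum exceeds $1-\beta^m$ and adjoin $m$.

Let $\delta:=\min\{\sigma-1,\ 1+\beta^m-\sigma\}$. Choose $L\ge m+\max\mathcal I$ with $\beta^L\le\delta/2$, and a rational $H>\max\{4B\beta^{-L},\ 12B/\delta\}$. Let $u^{\mathcal I}$ be the schedule that observes exactly at the times in $\mathcal I$. Add the arm of Proposition 2 with $h_0:=H\sigma-E^+(u^{\mathcal I})$ and
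$$h_t(1):=\begin{cases}0&t=m\\-H&\text{otherwise,}\end{cases}\qquad h_t(0):=\begin{cases}H&t\in\mathcal I\\0&t=L\\-H&\text{otherwise.}\end{cases}$$

The dimension of the sum depends only on $\beta$. Let $P$ be the block-diagonal state formed from the two stationary states and the state of Proposition 2. Let $\mu$ be the price minus the three baselines. Up to a common constant, the cost of $u$ from $P$ is
$$\begin{aligned}&\mu N(u)+E^+(u)+H\sum_{1\le t\le L,\ t\ne m}\beta^tu_t&&\text{if }u_0=1,\\&\mu N(u)+E^+(u)-E^+(u^{\mathcal I})+H\sum_{1\le t<L}\beta^t|u_t-u^{\mathcal I}_t|&&\text{if }u_0=0.\end{aligned}\tag{12}$$

**Later States.** Here we use the exchange argument of multimodularity theory [7, 2]. Fix a price and the first $s\ge1$ actions. Let $u,u'$ be optimal among schedules with that prefix, subject to $u_s=1$ and $u'_s=0$. Let $c_t,c'_t$ count their observations up to time $t$.

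Let $u^\vee,u^\wedge$ be the schedules whose counts are $\max\{c_t,c'_t\}$ and $\min\{c_t,c'_t\}$. They satisfy the same constraints as $u$ and $u'$ respectively. Since $u^\vee_t+u^\wedge_t=u_t+u'_t$, replacing the pair $(u,u')$ by $(u^\vee,u^\wedge)$ affects the sum of their costs only through $E$ and $\Phi$.

In every window of time, the two new observation counts lie between the two old ones and have the same sum. By convexity, no term of $\Phi(u)+\Phi(u')$ increases.

Suppose $c_t<c'_t$ for some $t\in(s,s+n]$. Since $c_s>c'_s$, the new counts in the window $(s,t]$ lie strictly between the old ones. So the repulsion costs fall by at least $K\beta^{s+n}=5\beta^s/(1-\beta)$, while the $E$ terms rise by at most $4\beta^s/(1-\beta)$. This contradicts optimality.

Thus $c_t\ge c'_t$ for $s\le t\le s+n$, with $c_s-c'_s=1$. Summation by parts gives
$$\beta^{-s}(N(u)-N(u'))\ge1-\beta-\frac{\beta^{n+1}}{1-\beta}>0.$$
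By (2), the arm is indexable at every state reached after one or more actions, whatever the instance.

**The Initial State.** Regard $\Delta$ at $P$ as a function of $\mu$. Let $U(\mu):=\min_v\{\mu N(v)+E^+(v)\}$, which has Lipschitz constant $1/(1-\beta)$.

Suppose $|\mu|\le H/2$. Correcting an action that is penalised by $H$ in (12) saves at least $\beta^LH/2>2B$ in price and penalty, so no minimiser takes such an action. The remaining choices are $u_m$ and the actions after time $L$ if $u_0=1$, and the actions from time $L$ onwards if $u_0=0$. These choices are separated from earlier observations by long gaps. Therefore
$$\Delta(\mu)=(1-\sigma)\mu+\beta^m\min\{0,\mu\}-\beta^L(1-\beta)U(\mu),\tag{13}$$
and the first two terms sum to at most $-\delta|\mu|$.

If the instance is mortal, then $U(0)<0$, so $\Delta(0)>0$. Yet $\Delta(H/2)\le-\delta H/2+B<0$. So the arm is not indexable at $P$.

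If the instance is immortal, then $U(0)=0$, and we consider three ranges of prices.

- For $-H/2\le\mu\le0$, equation (13) gives $\Delta(\mu)\le-(\delta-\beta^L)|\mu|\le0$.
- For $\mu\le-H/2$, drop the $E^+$ terms from (12), which changes $\Delta$ by at most $3B$. Each action can then be optimised separately. The times at which observing is penalised when $u_0=0$ are among those at which it is penalised when $u_0=1$. So
$$\Delta(\mu)\le(1+\beta^m-\sigma-\beta^L)\mu+3B\le-\delta H/4+3B<0.$$
- For $\mu\ge0$, the minimum of the first line of (12) is exactly $\mu$, and the minimum of the second line is concave in $\mu$. So $\Delta$ is convex on $[0,\infty)$ with $\Delta(0)=0$. Once it is positive, it remains positive.

Thus (1) never holds at $P$. We conclude that the arm is indexable from $P$ if and only if the instance is immortal. ∎

**Corollary.** *For $\beta$ and $d$ as in Claim 1 of Theorem 1, the set of indexable arms is not recursively enumerable.*

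*Proof.* Mortal instances can be enumerated by multiplying matrices. An enumeration of the indexable arms would also enumerate the immortal instances, by Section 4.3. Mortality would then be decidable. ∎

In particular, for any sound proof system whose proofs can be checked mechanically, there is an indexable Kalman-filter arm whose indexability has no proof in that system.

## 5 Further Work

Claim 1 is proved only for certain discount factors near $1/2$. For larger discount factors we obtain undecidability on reachable states, and we do not know whether it also holds on the set of all states. Our dimensions are very large, because Proposition 1 uses one delay line for each monomial. It would be interesting to know whether indexability is decidable in dimension two, or for vector random walks with $A=I$. The average-cost criterion is also not covered by our argument.

## References

[1] N. Akbarzadeh and A. Mahajan. Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. *Advances in Applied Probability*, 54, 2022.

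[2] E. Altman, B. Gaujal and A. Hordijk. Multimodularity, convexity, and optimization properties. *Mathematics of Operations Research*, 25, 2000.

[3] V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 41, 2000.

[4] C. R. Dance and T. Silander. When are Kalman-filter restless bandits indexable? *NIPS*, 2015. arXiv:1509.04541.

[5] C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. *Journal of Machine Learning Research*, 20, 2019.

[6] N. Gast, B. Gaujal and K. Khun. Testing indexability and computing Whittle and Gittins index in subcubic time. *Mathematical Methods of Operations Research*, 97, 2023.

[7] B. Hajek. Extremal splittings of point processes. *Mathematics of Operations Research*, 10, 1985.

[8] V. Halava, T. Harju and M. Hirvensalo. Undecidability bounds for integer matrices using Claus instances. *International Journal of Foundations of Computer Science*, 18, 2007.

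[9] J. Le Ny, E. Feron and M. A. Dahleh. Scheduling continuous-time Kalman filters. *IEEE Transactions on Automatic Control*, 56, 2011.

[10] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

[11] L. Meier, J. Peschon and R. M. Dressler. Optimal control of measurement subsystems. *IEEE Transactions on Automatic Control*, 12, 1967.

[12] J. Niño-Mora. A verification theorem for threshold-indexability of real-state discounted restless bandits. *Mathematics of Operations Research*, 45, 2020.

[13] J. Niño-Mora. Threshold-indexability of restless bandits with real interval state spaces: a performance-metric verification framework and long-run average analysis. arXiv:2607.22557, 2026.

[14] M. S. Paterson. Unsolvability in $3\times3$ matrices. *Studies in Applied Mathematics*, 49, 1970.

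[15] R. R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 27, 1990.

[16] P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A, 1988.

[17] L. Ye, N. Woodford, S. Roy and S. Sundaram. On the complexity and approximability of optimal sensor selection and attack for Kalman filtering. arXiv:2003.11951, 2020.

[18] L. Zhao, W. Zhang, J. Hu, A. Abate and C. J. Tomlin. On the optimal solutions of the infinite-horizon linear sensor scheduling problem. *IEEE Transactions on Automatic Control*, 59, 2014.

## 6 Supplementary Material

### 6.1 Proof of Proposition 1

For each non-empty $\mathcal S\subseteq\{1,\dots,r\}$, list $\mathcal S\cup\{0\}$ as $k_1>\dots>k_n=0$. Take a line with cells $0,\dots,r$ in $\mathbb R^{n+1}$ and standard noises. Writing $\mathbf e_j$ for coordinate vectors, give it the $n$ scalar outputs
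$$y^j_t:=(\mathbf e_j+\mathbf e_{j+1})^Tx_t^{r-k_j}+\text{standard noise}.$$
Our arm is the sum of these lines.

Packets are independent, and the packets present at time $t$ cannot have been read before time $t-r$. So the arm has order $r+1$. Also, for any weight matrix, $b_t$ is a fixed function of $u_{t-1},\dots,u_{t-r}$ that is linear in the weights.

Fix $\mathcal S$, and consider the packet that reaches the last cell at time $\tau$. Its readings form the vector $y:=(y^j_{\tau-k_j})_{j=1}^n$. The matrix $\Gamma:=\operatorname{Var}(y)$ is tridiagonal, and its entries next to the diagonal are non-zero. Hence $[\Gamma^{-1}]_{1n}\ne0$. Also, $J:=\operatorname{Cov}(y,x^r_\tau)$ has full row rank.

Given a rational $\theta$, choose a rational $\lambda$ large enough that
$$B:=\lambda\Gamma+\theta(\mathbf e_1\mathbf e_n^T+\mathbf e_n\mathbf e_1^T)\succeq0.$$
Using a rational right inverse of $J$, find a rational $W'\succeq0$ with $JW'J^T=B$.

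Observing the readings in a set $\mathcal I$ reduces $\operatorname{tr}(W'\operatorname{Var}x^r_\tau)$ by
$$\operatorname{tr}(\Gamma_{\mathcal I}^{-1}B_{\mathcal I})=\lambda|\mathcal I|+2\theta[\Gamma^{-1}]_{1n}\mathbf 1_{\mathcal I=\{1,\dots,n\}},$$
where subscripts denote principal submatrices. Indeed, if $\mathcal I$ contains $1$ and $n$ but omits an index between them, then $1$ and $n$ lie in different diagonal blocks of $\Gamma_{\mathcal I}$.

Reading $j$ is made $k_j$ steps before its packet reaches the last cell. So placing the weight $W'$ on that cell contributes
$$\lambda\sum_{j=1}^n\beta^{k_j}+2\theta[\Gamma^{-1}]_{1n}\prod_{i\in\mathcal S}u_{t-i}$$
to $b_t$. This is a constant plus an arbitrary rational multiple of one monomial.

Let $f^\circ$ be the benefit function for $W=I$. Expand $f-f^\circ$ as a multilinear polynomial, and add to $I$ the weight $W'$ required for each non-constant monomial. The resulting weight matrix is positive definite and gives the stated benefits. ∎

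### 6.2 Proof of Proposition 2

We use lines with scalar cells $0,\dots,L+1$ and standard noises. The output of a line is its last cell plus standard noise, and its weight matrix is $\theta I$ for a rational $\theta>0$. Each packet is read only once, so any sum of such lines is white of length $L$.

The packet that is in cell $L-t$ at time $-1$ is read at time $t$. Suppose that, given the earlier observations, a packet about to be read has variance $s$ and is uncorrelated with the other cells. Then its benefit is $\theta s^2/(s+1)$, which is continuous, strictly increasing and unbounded in $s$. For $t>L$ we always have $s=L+2$.

For each $t=1,\dots,L$, take one line. If $h_t(0)=h_t(1)$, start it in its stationary state. Otherwise, start it with the same standard normal variable in cells $L$ and $L-t$, and with zero in the other cells. At time $t$ we then have $s=t+2$ if $u_0=0$, and $s=t+5/3$ if $u_0=1$. No other benefit of this line depends on the schedule. Choose $\theta$ so that the two possible benefits at time $t$ differ by $h_t(0)-h_t(1)$.

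Next, for each $t=0,\dots,L$, take two more lines. Start them in the stationary state, except that the variance of cell $L-t$ is raised by one in the first line and lowered by one in the second. Relative to the stationary benefits, this changes only $b_t$, upwards in one line and downwards in the other. So suitable positive rational weights produce any required rational shift of $b_t$.

With $\bar b$ equal to the sum of the stationary benefits of all the lines, this gives the stated formulae. Raising the initial variance of cell $L$ further, in the first of the two lines for $t=0$, increases $b_0$ by any desired amount and changes no other benefit. ∎

### 6.3 Proof of Proposition 3

Write $Y_t=(Y^1_t,Y^2_t)$ for the outputs of the arm of order $r$ and of the white arm. Call a variable *late* if it is $Y^1_s$ with $s>L-r$, or $Y^2_s$ with $s>L$. By the conditions on $CA^r$ and $CA^{L+2}$, late variables are functions of the noises alone and do not involve $Z_{-1}$. So their covariances with any $Y_s$ or $Z_s$ do not depend on the initial state.

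Fix $t>L$, and let $\varepsilon$ be the residual of $Y_t$ after regression on the late variables observed before time $t$. It is a linear combination of late variables, whose coefficients depend neither on the initial state nor on $u_0$.

We claim that $\varepsilon$ is uncorrelated with all the other variables observed before time $t$. It suffices to check this from the stationary state, where the two summands are independent. There, the variables $Y^2_s$ with $s\le L$ are independent of all late variables. For the first summand there are two cases.

- If $u_1=\dots=u_L=0$, the only remaining variable that may have been observed is $Y^1_0$. It is independent of the $Y_s$ with $s>L$, from which $\varepsilon$ is formed.
- If $u_1=\dots=u_L=1$, the whole block $Y^1_{L-r+1},\dots,Y^1_L$ has been observed. As $Y^1$ is an autoregression of order at most $r$, its values after that block are conditionally independent of its values before the block, given the block.

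So $\varepsilon$ is the innovation $\varepsilon_t$, for every initial state and both values of $u_0$. Hence $\Sigma_t$, $G_t$ and $b_t$ depend on neither. ∎
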